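# How Far from Instance-Optimal Is Counting the Transitions of a Markov Chain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the doublet frequencies $Q=\operatorname{diag}(\pi)M$ of a Markov chain on a finite or countable space, in the entry-wise $\ell_1$ norm, from a stationary trajectory of length $m$. We ask how much one can gain over the counting estimator by knowing every entry of $Q$ in advance up to a factor of two. With independent samples the gain is at most a constant factor. For lazy reversible chains we prove that it is at most $(\ln m)^{1/4+o(1)}$, and that random walks on regular trees attain this bound. We also determine the risk of the counting estimator up to universal constants, for every lazy positive recurrent chain and every $m$, in terms of commute times.

## 1 Introduction

For independent samples from a discrete distribution, the empirical frequencies are hard to beat. Their $\ell_1$ risk is known for each distribution separately (Berend and Kontorovich, 2013). A routine use of Assouad's lemma shows that even an estimator which is told every probability up to a factor of two improves on them by only a constant factor.

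The Markov counterpart of the distribution is the law $Q$ of two consecutive states, and its natural estimator counts transitions. Wolfer and Kontorovich (2021, Theorem 3.3) showed that on a countable space this estimator is $\varepsilon$-accurate with constant probability once

$$m\ge C\,t_{\rm mix}\,\|Q\|_{1/2}/\varepsilon^2,\qquad \|Q\|_{1/2}=\Big(\sum_{i,j}\sqrt{Q_{ij}}\Big)^2. \tag{1.1}$$

They give no lower bound for this loss. We ask whether counting is still hard to beat, chain by chain.

**Our contributions.** We first replace (1.1) by a two-sided formula for the risk, which needs no mixing assumption. We then answer the question for lazy reversible chains. Counting can be beaten by an unbounded factor, and the largest possible factor is the fourth root of $\ln m$, up to powers of $\ln\ln m$.

## 2 Definitions and notation

The state space $\Omega$ is finite or countable, with $|\Omega|\ge2$. Every kernel $M$ is irreducible and positive recurrent, with stationary distribution $\pi$ and *doublet matrix* $Q_{ij}=\pi_iM_{ij}$. It is *lazy* if all $M_{ii}\ge1/2$, and *reversible* if $Q$ is symmetric.

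We observe $X_0,\dots,X_m$ with $X_0\sim\pi$, and put

$$N_{ij}=\sum_{t<m}\mathbf 1\{X_t=i,X_{t+1}=j\},\qquad N_i=\sum_jN_{ij},\qquad \widehat Q_{ij}=N_{ij}/m.$$

The norm $\|\cdot\|_1$ is the sum of the absolute entries. The letters $c,C$ denote positive universal constants that may change from line to line. We write $w(f)$ for the mean of $f$ under $w$. To *clip* a number to an interval is to replace it by the nearest point of that interval.

**Definition 2.1.** Let $\mathcal N(Q)$ be the set of all doublet matrices $Q'$ with $Q/2\le Q'\le2Q$ entry-wise. The *risk of counting* and the *local minimax risk* are

$$\widehat{\mathcal R}_m(Q)=\mathbb E_Q\|\widehat Q-Q\|_1,\qquad \mathcal R_m(Q)=\inf_{\widetilde Q}\sup_{Q'\in\mathcal N(Q)}\mathbb E_{Q'}\|\widetilde Q-Q'\|_1 .$$

The estimator $\widetilde Q$ may depend on $Q$. By Jensen's inequality, allowing it to be randomized changes nothing.

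Let $T_i$ and $T_i^+$ be the hitting and return times of $i$, and let $\kappa_{ij}=\mathbb E_iT_j+\mathbb E_jT_i$ be the commute time. Our complexity measure is $\rho_m=\rho_m^{\rm st}+\rho_m^{\rm tr}$, where

$$\rho_m^{\rm st}=\sum_{i,j}\pi_i\pi_j\min\Big\{1,\sqrt{\kappa_{ij}/m}\Big\},\qquad \rho_m^{\rm tr}=\sum_{i\ne j}\min\Big\{Q_{ij},\sqrt{Q_{ij}/m}\Big\}.$$

For bounded $f$, let $\mathcal E(f)=\frac m2\sum_{x,y}Q_{xy}(f(x)-f(y))^2$. Note the factor $m$. We use three standard facts (Aldous and Fill, 2002; Lyons and Peres, 2016).

* **(F1)** For $i\neq j$ we have $\pi_i\,\mathbb P_i(T_j<T_i^+)=1/\kappa_{ij}$. Consequently $u(x)=\mathbb P_x(T_i<T_j)$ satisfies $u-Mu=(\mathbf 1_i/\pi_i-\mathbf 1_j/\pi_j)/\kappa_{ij}$ and $\mathcal E(u)=m/\kappa_{ij}$.
* **(F2)** For reversible $M$, the metric $R(i,j)=\kappa_{ij}/m$ equals the maximum of $(f(i)-f(j))^2$ over bounded $f$ with $\mathcal E(f)\le1$.
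* **(F3)** For reversible $M$, finite $S$ and $f:S\to\mathbb R$, the harmonic extension $\mathsf H_Sf(x)=\mathbb E_xf(X_{T_S})$ minimizes $\mathcal E$ among bounded extensions of $f$. Its energy has the form $\mathcal E_S(f)=\frac12\sum_{i,j\in S}c^S_{ij}(f(i)-f(j))^2$, with symmetric $c^S_{ij}\ge0$.

## 3 Main results

### 3.1 The risk of counting

**Theorem 3.1.** *For every chain and every $m\ge1$, we have $\widehat{\mathcal R}_m(Q)\le4\rho_m$. If the chain is lazy, then also $\widehat{\mathcal R}_m(Q)\ge c\rho_m$.*

**Remark 3.1.** Since $\pi_j\mathbb E_iT_j=\sum_{t\ge0}(M^t_{jj}-M^t_{ij})\le2t_{\rm mix}$, we have

$$\rho_m\le\sqrt{8\,t_{\rm mix}\|\pi\|_{1/2}/m}+\sqrt{\|Q\|_{1/2}/m}.$$

So the product in (1.1) improves to $t_{\rm mix}\|\pi\|_{1/2}+\|Q\|_{1/2}$. Even this can be loose. The lazy walk on the $d$-cycle needs order $d^2/\varepsilon^2$ steps, while both bounds give $d^3/\varepsilon^2$. The lazy walk on $\mathbb N$ with constant drift towards $0$ has $t_{\rm mix}=\infty$, yet its risk is of order $m^{-1/2}$.

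### 3.2 Comparison with the local minimax risk

**Theorem 3.2 (Local minimax lower bound).** *Let $M$ be lazy and reversible. Put $\bar d=\min\{m,|\Omega|\}$ and $K=1+\lfloor\log_2\bar d\rfloor$. Then*

$$\frac{c\,\rho_m}{K^{1/4}\ln(2K)}\ \le\ \mathcal R_m(Q)\ \le\ \sup_{Q'\in\mathcal N(Q)}\widehat{\mathcal R}_m(Q')\ \le\ 24\rho_m .$$

**Theorem 3.3 (The exponent $1/4$ is attained).** *Let $n$ be large. Consider the lazy simple random walk on the $n^2$-ary tree of depth $\lfloor n/(20\ln n)\rfloor$, and let $m$ be $800n$ times the number of edges. Then $\ln m$ is of order $n$, and*

$$\widehat{\mathcal R}_m(Q)\ge\frac c{\sqrt{\ln n}},\qquad \mathcal R_m(Q)\le C\Big(\frac{\ln n}n\Big)^{1/4}.$$

Thus, along an unbounded sequence of sample sizes,

$$c\,\frac{(\ln m)^{1/4}}{(\ln\ln m)^{3/4}}\ \le\ \sup_{Q\text{ lazy, reversible}}\frac{\widehat{\mathcal R}_m(Q)}{\mathcal R_m(Q)}\ \le\ C(\ln m)^{1/4}\ln\ln m,$$

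and the upper bound holds for all $m\ge3$. We do not determine the power of $\ln\ln m$, nor whether the lower bound of Theorem 3.2 extends to non-reversible chains.

## 4 Overview of techniques

### 4.1 The lower bound

Write the unknown stationary law as $\pi'\propto\pi e^{2\theta}$. Heuristically, the trajectory reveals $\theta$ up to a Gaussian noise with inverse covariance $\mathcal E$, and the side information says that $\theta$ is bounded.

The noise lives on $K$ spectral scales. Suppose that each has variance $1/K$. Hiding a signal in $s$ scales costs $s/\sqrt K$ in supremum norm and creates an uncertainty of $\sqrt{s/K}$. Boundedness allows $s=\sqrt K$, which gives $K^{-1/4}$.

For a general chain we build a bounded prior by passing each scale of the Gaussian field through a sine. A trace computation shows that this nonlinearity adds little Fisher information. Very distant states are handled separately, by a greedy clustering.

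### 4.2 Beating the counting estimator

On a tree, the error of counting accumulates along the path from the root. From the data below each vertex we compute a correction that turns the unknown log-density into a soft maximum over the descendants. A bounded soft maximum must have sparse increments along a typical path. Sparse increments can be denoised by thresholding.

## 5 Related work

The closest work is that of Wolfer and Kontorovich (2021), from which we take the loss and the estimator. Wolfer and Alquier (2024) treat countable chains under $\beta$-mixing rates. Nakul, Muthukumar and Pananjady (2025) estimate stationary mass for $\alpha$-mixing processes. For the operator infinity norm on finite spaces, Chan, Ding and Li (2021) replace mixing by cover times. The preprint *Mixing-Agnostic Estimation of Markov Chains* (2026) removes mixing by changing the loss.

For a fixed chain, empirical estimators are asymptotically efficient under ergodicity conditions (Penev, 1991; Greenwood and Wefelmeyer, 1995; see also Bouzebda and Trevezas, 2027). Theorem 3.3 concerns finite samples and does not conflict with this. The independent case is studied by Berend and Kontorovich (2013) and by Cohen, Kontorovich and Wolfer (2020). Feldman, McMillan, Sivakumar and Talwar (2024) define instance optimality through factor-two neighborhoods, for independent data.

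Several tools are adapted from elsewhere. Lemma 6.2 is an $L^1$ form of the van Trees inequality (Gill and Levit, 1995). Normalized spectral embeddings appear in Lee, Oveis Gharan and Trevisan (2014), and our clustering is a variant of region growing (Leighton and Rao, 1999). The denoising step is soft thresholding (Donoho and Johnstone, 1994). An analogous reduction of variance is known for the planar free field confined between two walls (Bricmont, El Mellouki and Fröhlich, 1986).

## 6 Proofs

### 6.1 Proof of Theorem 3.1

Put $L_i=N_i/(m\pi_i)$, so that $\sum_i\pi_iL_i=1$.

**Upper bound.** With $u$ as in (F1),

$$\frac m{\kappa_{ij}}(L_i-L_j)=u(X_0)-u(X_m)+\sum_{t<m}\big(u(X_{t+1})-Mu(X_t)\big).$$

The sum is a martingale with variance at most $2\mathcal E(u)=2m/\kappa_{ij}$. Also $\mathbb E|L_i-L_j|\le2$. Hence $\mathbb E|L_i-L_j|\le3\min\{1,\sqrt{\kappa_{ij}/m}\}$.

Next, $N_{ij}-N_iM_{ij}$ is a martingale whose mean absolute value is at most $\min\{2mQ_{ij},\sqrt{mQ_{ij}}\}$. These variables sum to zero over $j$, so

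$$\|\widehat Q-Q\|_1\le\sum_{i,j}\pi_i\pi_j|L_i-L_j|+\frac2m\sum_{i\ne j}|N_{ij}-N_iM_{ij}|.$$

Taking expectations gives the upper bound.

**Lower bound.** Multiply the first case of Lemma 6.1 below by $\pi_i\pi_j$ and the second by $Q_{ij}$, and sum over $i\ne j$. Since $\sum_i\pi_i|L_i-1|\le\|\widehat Q-Q\|_1$, this gives $4\widehat{\mathcal R}_m(Q)\ge c\rho_m$. $\square$

**Lemma 6.1.** *Let $M$ be lazy and $i\ne j$. Let $(L,\kappa)$ be either $(L_j,\kappa_{ij})$ or, if $Q_{ij}>0$, the pair $(N_{ij}/(mQ_{ij}),\,1/Q_{ij})$. Then*

$$\mathbb E|L_i-1|+\mathbb E|L-1|\ge c\min\{1,\sqrt{\kappa/m}\}.$$

*Proof.* By stationarity and convexity, the left side does not increase when $m$ is replaced by a multiple of $m$. So it suffices to treat $s:=m/\kappa\ge C_0$, for a large constant $C_0$.

Let $V_k$ count the visits to $j$ (respectively, the transitions $i\to j$) in the $k$th excursion from $i$. Put $a=\pi_i\kappa$, and $b=\pi_j\kappa$ (respectively, $b=1$). Then $V_k$ is nonzero with probability $1/a$, in which case it is geometric with mean $b$. Laziness gives $a\ge2$.

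The independent variables $V_k/b-1/a$ are centered. They have variance $(2-1/b-1/a)/a\in[1/(2a),2/a]$ and fourth moment at most $C/a$. Let $W_k$ be their partial sums. Accounting for the two incomplete excursions,

$$\mathbb E\,|s(L-L_i)-W_{N_i}|\le2.$$

Put $k_0=\lceil m\pi_i\rceil=\lceil as\rceil$. The Paley–Zygmund inequality gives $\mathbb P(|W_{k_0}|\ge\sqrt s/2)\ge3p_0$ for a universal $p_0>0$. For a small universal $\eta$, Kolmogorov's inequality gives

$$\mathbb P\Big(\max_{|k-k_0|\le2\eta k_0}|W_k-W_{k_0}|>\sqrt s/4\Big)\le p_0 .$$

If $\mathbb P(|L_i-1|>\eta)>p_0$, we are done. Otherwise, for $C_0\ge1/\eta$, we get $\mathbb P(|W_{N_i}|\ge\sqrt s/4)\ge p_0$. Then $s\,\mathbb E|L-L_i|\ge p_0\sqrt s/4-2\ge p_0\sqrt s/8$ for large $C_0$. $\square$

### 6.2 Proof of Theorem 3.2 (part 1): the upper bound and $\rho_m^{\rm tr}$

Let $Q'\in\mathcal N(Q)$, and mark its quantities by primes. By (F1) for $Q'$ and (F2) for $Q$,

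$$m/\kappa'_{ij}=\mathcal E'(u')\ge\mathcal E(u')/2\ge m/(2\kappa_{ij}).$$

Hence $\rho'_m\le6\rho_m$, and Theorem 3.1 gives the upper bound.

All our lower bounds use a standard Gaussian vector $\omega$ of finite dimension. We write $\partial_h$ for the derivative in $\omega$ in the direction $h$.

**Lemma 6.2.** *Given $\omega$, let $X$ have law $p_\omega$ on a countable set. Suppose that $\psi(\omega)$ and $\ln p_\omega(x)$ are smooth in $\omega$, with uniformly bounded gradients. Let $\|h\|\le1$ and $J=\mathbb E(\partial_h\ln p_\omega(X))^2$. If $\|\partial_h\psi\|_{L^2}\le3\,\mathbb E\partial_h\psi$, then every estimator $T(X)$ satisfies*

$$\mathbb E|T-\psi|\ge\frac{\mathbb E\,\partial_h\psi}{12\sqrt{1+J}} .$$

*Proof.* Take any $\delta>\mathbb E|T-\psi|$, and let $\zeta$ be $\psi-T$ clipped to $[-36\delta,36\delta]$. Then $\mathbb E\zeta^2\le36\delta^2$. Integration by parts and the Cauchy–Schwarz inequality give

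$$\mathbb E\big[\mathbf 1\{|\psi-T|<36\delta\}\,\partial_h\psi\big]=\mathbb E\big[\zeta\,(\langle h,\omega\rangle-\partial_h\ln p_\omega(X))\big]\le6\delta\sqrt{1+J}.$$

The indicator vanishes with probability at most $1/36$. So the left side is at least $\mathbb E\partial_h\psi-\|\partial_h\psi\|_{L^2}/6\ge\mathbb E\partial_h\psi/2$. $\square$

Put $a_{ij}=\min\{Q_{ij},\sqrt{Q_{ij}/m}\}$. For a finite set of unordered pairs $\{i,j\}$ with $i\ne j$ and $Q_{ij}>0$, let

$$Q'_{ij}=Q'_{ji}=Q_{ij}+\tfrac12a_{ij}\sin\omega_{ij},$$

and adjust the diagonal so that $\pi$ is unchanged. Laziness gives $Q'\in\mathcal N(Q)$.

The coordinate $\omega_{ij}$ affects four entries, each at least $Q_{ij}/2$. So for this direction $J=m\,\mathbb E\sum_{x,y}(\partial Q'_{xy})^2/Q'_{xy}\le2$. Since $\mathbb E\cos\omega_{ij}=e^{-1/2}$, Lemma 6.2 gives $\mathbb E|\widetilde Q_{ij}-Q'_{ij}|\ge ca_{ij}$. Summing, and enlarging the finite set, yields $\mathcal R_m(Q)\ge c\rho_m^{\rm tr}$.

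### 6.3 Proof of Theorem 3.2 (part 2): $\rho_m^{\rm st}$

**Fields.** A *field* is a random function on $\Omega$ of the form $\theta=\sum_rf_r\sin\langle\omega,u_r\rangle$. Here the sum is finite, the $f_r$ are bounded functions, and the $u_r$ are unit vectors. Its *amplitude* is $\sup_x\sum_r|f_r(x)|$.

The field *hides the pair $(i,j)$ at level $a$* if there is $h$ with $\|h\|\le1$ such that, for $\Delta=\partial_h\theta_i-\partial_h\theta_j$,

$$\mathbb E\,\mathcal E(\partial_h\theta)\le1,\qquad \mathbb E\Delta\ge a,\qquad \|\Delta\|_{L^2}\le3\,\mathbb E\Delta .$$

Multiplying a field by $t\le1$ multiplies its amplitude and levels by $t$. In a sum of independent fields, hidden pairs stay hidden, and the amplitude is at most the sum of the amplitudes. We will often use the following case.

$(*)$ If $\theta=\sum_rf_r\sin\omega_r$ and $\mathcal E(f_r)\le B$ for some $r$ and $B\ge1$, then $(i,j)$ is hidden at level $|f_r(i)-f_r(j)|/\sqrt{eB}$.

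**From fields to chains.** Let $\theta$ have amplitude at most $1/20$. Put $M^\theta_{xy}=M_{xy}e^{\theta_y-\theta_x}$ for $x\ne y$, and complete the rows on the diagonal. This kernel is reversible with respect to $\pi^\theta\propto\pi e^{2\theta}$. The ratios $\pi^\theta_x/\pi_x$ lie in $[e^{-0.2},e^{0.2}]$. By laziness $|M^\theta_{xy}-M_{xy}|\le0.11M_{xy}$ for all $x,y$. Hence $Q^\theta\in\mathcal N(Q)$.

With $g=\partial_h\theta$, the initial state contributes $4\operatorname{Var}_{\pi^\theta}g\le1$ to the Fisher information. A transition from $x$ contributes

$$\sum_{y}M^\theta_{xy}(g_y-g_x)^2+\frac{\big(\sum_{y}M^\theta_{xy}(g_y-g_x)\big)^2}{M^\theta_{xx}}\le3\sum_yM^\theta_{xy}(g_y-g_x)^2 .$$

Therefore $J\le1+12\,\mathbb E\mathcal E(g)$.

Given an estimator, let $\widetilde\pi_i=\sum_j\widetilde Q_{ij}$ and $\varepsilon_i=\mathbb E|\widetilde\pi_i-\pi^\theta_i|/\pi_i$. Its maximal risk over $\mathcal N(Q)$ is at least $\pi(\varepsilon)$. Clip $\widetilde\pi_i/\pi_i$ and $\widetilde\pi_j/\pi_j$ to $[1/2,2]$, and take half the difference of their logarithms. This estimates $\theta_i-\theta_j$ with mean error at most $\varepsilon_i+\varepsilon_j$. By Lemma 6.2,

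$$(i,j)\text{ hidden at level }a\quad\Longrightarrow\quad\varepsilon_i+\varepsilon_j\ge a/50. \tag{6.1}$$

**Light states.** Let $S_0=\{i:\pi_i\ge1/m\}$, so that $|S_0|\le\bar d$. For $i\notin S_0$ we have $\mathcal E(\mathbf 1_i)\le1$. Apply $(*)$ and (6.1) to $\frac1{20}\sum_{i\in F}\mathbf 1_i\sin\omega_i$, for finite sets $F$ increasing to $\Omega\setminus S_0$. This gives

$$\mathcal R_m(Q)\ge c\sum_{i\notin S_0}\sum_{j\ne i}\pi_i\pi_j. \tag{6.2}$$

**Heavy states.** Draw $o,i,j$ independently from $\pi$. One of the three sides of this triangle is longest for $R$. By symmetry and averaging, some fixed $o$ has the property that the pairs in

$$\mathcal P=\{(i,j):i\ne j,\ R(i,j)\ge\max\{R(o,i),R(o,j)\}\}$$

contribute at least a third of $\rho_m^{\rm st}$.

Partition $\mathcal P\cap S_0^2$ into classes. The class $\mathcal P_\infty$ contains the pairs with $\sqrt R\ge2(K+2)$. For $l\in\mathbb Z$, the class $\mathcal P_l$ contains the remaining pairs with $2^{l-1}<\sqrt R\le2^l$. For each nonempty class, let $p_l$ be its $\pi\otimes\pi$-mass, and let $w_l$ be the common marginal of $\pi\otimes\pi$ conditioned on it. Then $\sum_lp_lw_l\le\pi$.

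For finite $l$, the triangle inequality through $o$ gives $R\le r^2:=2\cdot4^l$ on the support of $w_l$. The triangle inequality through an independent sample of $w_l$ gives $(w_l\otimes w_l)(R)\ge4^{l-1}/2=r^2/16$. So Lemma 6.3 below supplies a field for $w_l$, which we multiply by $\min\{1,2^{-l}\}$. Lemma 6.4 supplies a field for $w_\infty$.

The amplitudes for $l\le0$ are geometrically summable, and there are at most $C\ln(2K)$ other classes. Add all these fields independently, and divide by $C\ln(2K)$ to reach amplitude $1/20$. By (6.1), every class satisfies

$$w_l(\varepsilon)\ge\frac{c\min\{1,2^l\}}{K^{1/4}\ln(2K)} .$$

Multiply by $p_l$ and sum. Together with (6.2), which covers the pairs outside $S_0^2$, this gives $\mathcal R_m(Q)\ge c\rho_m^{\rm st}/(K^{1/4}\ln(2K))$. $\square$

**Lemma 6.3 (Pairs at one scale).** *Let $w$ be a distribution whose support $S$ has at most $\bar d$ points. Suppose that $R\le r^2$ on $S^2$ and $(w\otimes w)(R)\ge r^2/16$. Then some field of amplitude at most $Cr$ hides a set of pairs of $w\otimes w$-mass at least $c$ at level $crK^{-1/4}$.*

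*Proof.* We may assume $r=1$: replace $\mathcal E$ by $r^2\mathcal E$, and multiply the resulting field by $r$. Let $B$ be a large universal constant.

*Step 1: spectral embedding.* Let $\phi_\alpha$ be an orthonormal basis of the mean-zero functions in $L^2(w)$ that diagonalizes $\mathcal E_S$, with eigenvalues $\lambda_\alpha>0$. Put $v(j)=(\phi_\alpha(j)/\sqrt{\lambda_\alpha})_\alpha$. The coordinates of $v$ are $\mathcal E_S$-orthonormal, and $\|v(i)-v(j)\|^2=R(i,j)$ by (F2) and (F3). Since $v$ has mean zero,

$$\|v(j)\|\le1,\qquad \tfrac1{32}\le\sum_jw_j\|v(j)\|^2=\sum_\alpha\lambda_\alpha^{-1}\le1 .$$

Suppose that some $\lambda_\alpha\le B$, and let $f$ be that coordinate of $v$. Then $(f(i)-f(j))^2$ is at most $1$ and has mean at least $2/B$. By $(*)$, the field $\mathsf H_Sf\cdot\sin\omega_1$ proves the lemma. So assume that all $\lambda_\alpha>B$.

For $0\le k<K$, put $\Lambda_k=2^kB$. Let $v_k$ be the projection of $v$ on the block of coordinates with $\Lambda_k<\lambda_\alpha\le2\Lambda_k$, ignoring empty blocks. The coordinates in no block have $\lambda_\alpha>B\bar d$, so they contribute at most $1/B$ to $\sum_\alpha\lambda_\alpha^{-1}$.

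Write $v_k(j)=\sigma_{kj}u_{kj}$, with $\sigma_{kj}\ge0$ and $u_{kj}$ a unit vector of block $k$. For every vector $z$,

$$\sum_iw_i\langle z,v_k(i)\rangle^2\le\|z\|^2/\Lambda_k . \tag{6.3}$$

We sort the indices $(k,i)$ into three types. Each type comes with a probability $p$ and a cutoff $\chi$.

| Type | Range of $\sigma_{ki}^2$ | $p$ | $\chi(\sigma)$ |
|---|---|---|---|
| 1 | $(K^{-1/4},1]$ | $1$ | $\sigma$ |
| 2 | $(K^{-1/2},K^{-1/4}]$ | $K^{-1/4}$ | $\min\{1,K^{1/4}\sigma\}$ |
| 3 | $[0,K^{-1/2}]$ | $K^{-1/2}$ | $1$ |

Put $A(\sigma)=\sigma\chi(\sigma)\ge\sigma^2$. For each of the three choices of $(p,\chi)$ and each $j$,

$$p\sum_kA(\sigma_{kj})\le1 . \tag{6.4}$$

For the first two this follows from $pA(\sigma)\le\sigma^2$, and for the third from the Cauchy–Schwarz inequality.

*Step 2: the cost of the nonlinearity.* The derivative of $A(\sigma_{kj})\sin\langle\omega,u_{kj}\rangle$ in the direction $u_{ki}$ is

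$$g_{ki}(j)=\beta_k(j)\langle v_k(j),u_{ki}\rangle,\qquad\text{where }\beta_k(j)=\chi(\sigma_{kj})\cos\langle\omega,u_{kj}\rangle .$$

Suppose that $\sigma_{kl}\le\sigma_{kj}$. Then $\sigma_{kl}|\chi(\sigma_{kj})-\chi(\sigma_{kl})|\le\sigma_{kj}-\sigma_{kl}$. Moreover, both $\sigma_{kj}-\sigma_{kl}$ and $\sigma_{kl}\|u_{kj}-u_{kl}\|$ are at most $\|v_k(j)-v_k(l)\|$. Since $|\beta_k|\le1$ and the cosine is 1-Lipschitz,

$$\mathbb E\|\beta_k(j)v_k(j)-\beta_k(l)v_k(l)\|^2\le9\|v_k(j)-v_k(l)\|^2 .$$

Apply (6.3) to the vector on the left, and sum with the weights $c^S_{jl}/2$. If $d_k$ is the dimension of block $k$, we obtain

$$\sum_{k,i}w_i\sigma_{ki}^2\,\mathbb E\mathcal E_S(g_{ki})\le\sum_k\frac{9d_k}{\Lambda_k}\le18\sum_\alpha\lambda_\alpha^{-1}\le18 .$$

Call $(k,i)$ *good* if $\mathbb E\mathcal E_S(g_{ki})\le B$ for all three cutoffs, and $\sigma_{ki}^2\ge B^{1/4}\Lambda_k^{-1/2}$. With weights $w_i\sigma_{ki}^2$, the other indices weigh at most $54/B+4B^{-1/4}$. So for large $B$, the good indices of some type weigh at least $2c_1$, where $c_1=1/300$.

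Fix this type, together with its $p$ and $\chi$. Let $G_i$ be the set of $k$ for which $(k,i)$ is good and of this type. The states with $\sum_{k\in G_i}\sigma_{ki}^2\ge c_1$ have $w$-mass at least $c_1$.

*Step 3: selecting scales.* Include each $k$ in a set $\mathcal K$ independently with probability $p$. Define

$$V_i=\sum_{k\in\mathcal K\cap G_i}\sigma_{ki}^2,\qquad I=\{i:V_i\ge c_1p/2\},\qquad S'=\Big\{j\in S:\sum_{k\in\mathcal K}A(\sigma_{kj})\le32/c_1^2\Big\}.$$

Each summand of $V_i$ is at most $p$, so $\operatorname{Var}V_i\le p\,\mathbb EV_i$. By the Paley–Zygmund inequality, $\mathbb Ew(I)\ge c_1^2/8$. By (6.4), $\mathbb Ew(S\setminus S')\le c_1^2/32$.

Fix $\mathcal K$ with $w(I)-2w(S\setminus S')\ge c_1^2/16$. Then $w(S')\ge1/2$ and $w(I\cap S')\ge c_1^2/16$. Our field is the harmonic extension from $S'$ of

$$\theta_j=\sum_{k\in\mathcal K}A(\sigma_{kj})\sin\langle\omega,u_{kj}\rangle .$$

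Its amplitude is at most $32/c_1^2$.

*Step 4: hidden pairs.* Fix $i\in I\cap S'$. We use a unit vector $h=\sum_kh_ku_{ki}$, with $h_k\ge0$ supported on $\mathcal K\cap G_i$, and put $a=\sum_kh_kA(\sigma_{ki})$.

* For types 1 and 2, take a single $h_k=1$. Then $a\ge K^{-1/4}$.
* For type 3, take $h_k=\sigma_{ki}/\sqrt{V_i}$. Then $a=\sqrt{V_i}\ge cK^{-1/4}$.

In type 3 the functions $g_{ki}$ are independent for different $k$, and their means $e^{-1/2}\langle v(\cdot),u_{ki}\rangle$ are $\mathcal E_S$-orthogonal. So in no case are there cross terms, and (F3) gives

$$\mathbb E\mathcal E(\partial_h\theta)\le\mathbb E\mathcal E_S\Big(\sum_kh_kg_{ki}\Big)=\sum_kh_k^2\,\mathbb E\mathcal E_S(g_{ki})\le B .$$

The variable $\partial_h\theta_i$ has mean $e^{-1/2}a$ and absolute value at most $a$. For $j\in S'$ we have $|\partial_h\theta_j|\le b(j):=\sum_kh_k|\langle v_k(j),u_{ki}\rangle|$. By (6.3) and goodness,

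$$w(b)\le\sum_kh_k\Lambda_k^{-1/2}\le B^{-1/4}a .$$

So for large $B$, the states $j\in S'$ with $b(j)\le a/10$ have mass at least $1/4$. For these, $\mathbb E\Delta\ge a/2$ and $|\Delta|\le1.1a$. The direction $h/\sqrt B$ therefore hides $(i,j)$ at level $cK^{-1/4}$. $\square$

**Lemma 6.4 (Distant pairs).** *Let $w$ have at most $\bar d$ support points, and put $L=K+2$. Suppose that some coupling of $w$ with itself is supported on pairs with $\sqrt R\ge2L$. Then some field of amplitude at most $1$ hides a set of pairs of $w\otimes w$-mass at least $c$ at level $c$.*

*Proof.* Call a bounded $f\ge0$ *admissible* if $\mathcal E(f)\le1$ and $w\{f=0\}\ge1/2$. Let $U_0$ be the set of support points at which some admissible function is at least $L$.

For a coupled pair, take the maximizer in (F2) and subtract a $w$-median. Its positive and negative parts are admissible, so one member of the pair lies in $U_0$. Hence $w(U_0)\ge1/2$.

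Let $\mu_l(U)$ be the maximum of $w(U\cap\{f\ge l\})$ over admissible $f$. Start with $U=U_0$ and $l=1$, and repeat the following while $w(U)\ge1/4$.

* If $\mu_l(U)<\mu_{l-1}(U)/2$, increase $l$ by one.
* Otherwise, take a maximizer $f$ for $\mu_l(U)$, output the cluster $U\cap\{f\ge l\}$, and delete $\{f\ge l-1\}$ from $U$.

Throughout, $\mu_{l-1}(U)\le2^{1-l}$. On the other hand, $\mu_L(U)\ge1/(4\bar d)>2^{-L}$ while the loop runs. So $l$ never exceeds $L$, every cluster is nonempty, and the procedure terminates.

The clusters $A_1,A_2,\dots$ are disjoint. Their masses are non-increasing, because $U$ shrinks and $l$ grows. Each deletion removes at most twice the mass of its cluster, so the clusters have total mass at least $1/8$.

When $A_a$ is output, put $g_a=\min\{1,(f-l+1)_+\}$. This function has energy at most $1$ and equals $1$ on $A_a$. It vanishes on $\{f=0\}$ and on all later clusters. If $w(A_1)\ge1/16$, the field $g_1\sin\omega_1$ proves the lemma by $(*)$.

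Otherwise let $S=\bigcup_aA_a$, and let $c_{ab}$ be the sum of $c^S_{ij}$ over $A_a\times A_b$. By (F3), $\sum_{b>a}c_{ab}\le\mathcal E(g_a)\le1$. Since the masses are non-increasing,

$$\sum_aw(A_a)\,\mathcal E_S(\mathbf 1_{A_a})=\sum_{a<b}\big(w(A_a)+w(A_b)\big)c_{ab}\le2 .$$

Thus the clusters with $\mathcal E_S(\mathbf 1_{A_a})\le32$ have total mass at least $1/16$. The field $\sum_a\mathsf H_S\mathbf 1_{A_a}\sin\omega_a$ has amplitude $1$. By $(*)$, it hides at level $c$ every pair with $i$ in such a cluster and $j$ in any other cluster. These pairs have mass at least $1/256$. $\square$

### 6.4 Proof of Theorem 3.3

Let $D=n^2$, let $H$ be the depth, and let $o$ be the root. In this section $w$ denotes a child of $v$, and $\operatorname{avg}$ is the average over the $D$ children of $v$.

Let $1/q$ be four times the number of edges. Then $Q_{vw}=q$, $\pi_x=2q\deg x$ and $m=200n/q$. In particular $\ln m$ is of order $H\ln D$, hence of order $n$.

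The leaves carry mass at least $1/4$. Two uniform leaves have commute time $2H/q$ with probability $1-1/D$. Theorem 3.1 therefore gives $\widehat{\mathcal R}_m(Q)\ge c\sqrt{H/n}\ge c/\sqrt{\ln n}$.

Now fix $Q'\in\mathcal N(Q)$. It is symmetric, because the graph is a tree. Put $c_w=Q'_{vw}/q\in[1/2,2]$ and $\theta_x=\ln(\pi'_x/\pi_x)\in[-\ln2,\ln2]$.

**Step 1: an auxiliary experiment.** Attach an independent unit exponential duration to each step. Start at the first visit to $o$, and stop when the time spent at $o$ reaches $t_0=16n\pi_o/q=32nD$.

We check that this takes at most $m$ steps, except with probability $C/n$. The mean time to pass from $w$ to $v$ is $\pi'(\text{subtree of }w)/Q'_{wv}$. Summing along a path gives $\max_x\mathbb E_xT_o\le4/q$. The return time to $o$ has mean $1/\pi'_o$ and second moment $(1+2\mathbb E_{\pi'}T_o)/\pi'_o$.

So $2t_0$ excursions take a number of steps with mean at most $64n/q$ and variance at most $Cn/q^2$. They accumulate time $t_0$ at $o$, except with probability at most $2/t_0$. The claim follows from the inequalities of Markov and Chebyshev. If the experiment is unfinished at step $m$, we output $Q$. This costs at most $C/n$, so below we analyze the completed experiment.

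**Step 2: additive noise.** Measured in time spent at $x$, the jumps from $x$ to a neighbor $y$ form a Poisson process of rate $M'_{xy}$. These processes are independent over directed edges. This is the continuous-time form of the array of Billingsley (1961).

Let $\Gamma_{xy}$ be the $n$th point of the process from $x$ to $y$. By detailed balance,

$$Y_w:=\ln\frac{\Gamma_{wv}/\pi_w}{\Gamma_{vw}/\pi_v}=\theta_w-\theta_v+Z_w .$$

The $Z_w$ are independent, and each is the logarithm of a ratio of two independent Gamma$(n)$ variables. Since $(\ln\Gamma)''(x)\le2/x$ for $x\ge1$,

$$1\le\mathbb Ee^{sZ}=\frac{\Gamma(n+s)\Gamma(n-s)}{\Gamma(n)^2}\le e^{4s^2/n}\qquad(|s|\le n/2). \tag{6.5}$$

Let $I_w$ indicate that the experiment contains at least $n$ jumps from $v$ to $w$. The experiment ends at the root, so $Y_w$ is observed when $I_w=1$.

Let $\ell_x$ be $q/\pi'_x$ times the total time spent at $x$, so that $\ell_o\ge8n$. In these units, both processes on the edge $vw$ have rate $c_w$. The number $n_w$ of downward jumps is the number of points of the downward process in $[0,\ell_v]$. Then $\ell_w$ is the $n_w$th point of the upward process, or $0$ if $n_w=0$. This recursion has three consequences.

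1. The variable $\ell_v$ depends only on the edges between $o$ and $v$. Given $\ell_v$, the branches through different children are independent.
2. Call a variable *increasing* if it is non-decreasing in the spacings of the upward processes and non-increasing in those of the downward processes. Then $\ell_w$, $I_w$ and $Z_w$ are increasing.
3. We have $\mathbb E[e^{-\alpha\ell_w}\mid\ell_v]=\exp(-\ell_v/(\alpha^{-1}+c_w^{-1}))$ for $\alpha>0$.

Iterating the last identity gives $\mathbb Ee^{-\alpha\ell_v}\le\exp(-8n/(\alpha^{-1}+2H))$. With $\alpha=1/(4H)$, we get $\mathbb P(\ell_v\le4n)\le e^{-n/(3H)}$. If $\ell_v>4n$, then $n_w$ is Poisson with mean at least $2n$. Hence, for large $n$,

$$\mathbb P(I_w=0)\le n^{-4}. \tag{6.6}$$

**Step 3: the correction.** Put $\lambda=\sqrt n$, and set $a_x=0$ at the leaves. Working upwards, let

$$a_v^*=\frac1\lambda\ln\frac{\operatorname{avg}I_we^{\lambda(a_w+Y_w)}}{\mathbb Ee^{\lambda Z}},$$

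and let $a_v$ be $a_v^*$ clipped to $[0,2]$. These numbers are observable.

For the analysis, put $S_v=\theta_v+a_v\in[-1,3]$ and $x_w=S_w-S_v$. Let $o=w_0,w_1,\dots,w_H$ be a uniformly random descending path, independent of the data. Lemma 6.5 below shows that

$$\sum_{k=1}^H\mathbb E\min\{\lambda x_{w_k}^2,|x_{w_k}|\}\le C. \tag{6.7}$$

**Step 4: denoising.** Define $Z'_w$ by $I_wY_w=\theta_w-\theta_v+Z'_w$. Then $x_w+Z'_w=I_wY_w+a_w-a_v$ is observable. Let $\widehat Z_w$ be this quantity clipped to $[-\tau,\tau]$, where $\tau=8\sqrt{(\ln n)/n}$. Define

$$\widehat\theta_o=0,\qquad\widehat\theta_w=\widehat\theta_v+I_wY_w-\widehat Z_w+\operatorname{avg}\widehat Z .$$

With $U_w=Z'_w-\widehat Z_w$, the error made on the edge $vw$ is

$$(U_w-\operatorname{avg}U)+\operatorname{avg}Z'. \tag{6.8}$$

If $I_w=1$ and $|Z_w|\le\tau$, then $|U_w|\le\min\{|x_w|,2\tau\}$. By (6.5) and (6.6), this event fails with probability at most $3n^{-4}$. We always have $|U_w|\le|Z_w|+3$. Since $2\tau\lambda\ge1$,

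$$\mathbb EU_w^2\le2\tau\,\mathbb E\min\{\lambda x_w^2,|x_w|\}+Cn^{-2}.$$

Given all the Poisson processes, the first terms in (6.8) are martingale differences along the random path. By (6.7), each of their partial sums has second moment at most $C\tau$.

The $Z_w$ are centered with variance at most $C/n$. With (6.6), this gives $\mathbb E|\operatorname{avg}Z'|\le Cn^{-3/2}$. As $H\le n$ and $\pi$ is uniform on each level,

$$\mathbb E\sum_x\pi_x\,|\widehat\theta_x-(\theta_x-\theta_o)|\le C\sqrt\tau .$$

**Step 5: the estimator.** Clip $\widehat\theta$ to $[-2,2]$, and let $\widetilde\pi\propto\pi e^{\widehat\theta}$. Then $\mathbb E\|\widetilde\pi-\pi'\|_1\le C\sqrt\tau$ and $\widetilde\pi\le e^4\pi$.

For adjacent $x,y$, put $\widetilde M_{xy}=n/\Gamma_{xy}$ if their edge has $I_w=1$. Set all other off-diagonal entries to zero, and choose the diagonal so that the rows sum to one. By (6.6), each row has mean $\ell_1$ error at most $C/\sqrt n$. Therefore

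$$\mathbb E\|\operatorname{diag}(\widetilde\pi)\widetilde M-Q'\|_1\le C\sqrt\tau\le C\Big(\frac{\ln n}{n}\Big)^{1/4},$$

uniformly in $Q'\in\mathcal N(Q)$. $\square$

**Lemma 6.5 (Sparse increments).** *Inequality (6.7) holds.*

*Proof.* Put $\xi_w=e^{\lambda Z_w}/\mathbb Ee^{\lambda Z}$. Then $\mathbb E\xi_w=1$, and $\mathbb E\xi_w^2\le C$ by (6.5). By definition,

$$e^{\lambda(\theta_v+a^*_v)}=\operatorname{avg}I_w\xi_we^{\lambda S_w}. \tag{6.9}$$

Define $W_x=2^\lambda$ at the leaves and $W_v=2^\lambda+\operatorname{avg}\xi_wW_w$. By induction, $W_v$ dominates both (6.9) and $e^{\lambda S_v}$. By independence, $\mathbb EW_v\le(H+1)2^\lambda$. Hence

$$\mathbb P(a_v^*>2)\le(H+1)(4/e^2)^\lambda\le1/n .$$

Outside this event $a_v\ge a^*_v$, so (6.9) gives

$$\operatorname{avg}I_w\xi_we^{\lambda x_w}\le1. \tag{6.10}$$

We next remove the factors $I_w\xi_w$. Let

$$\eta_v=\sup_s\ \operatorname{avg}\,(1-I_w\xi_w)\mathbf 1\{S_w>s\}\ \ge0 .$$

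Both $S_w$ and $\xi_w$ are increasing. Harris's inequality (1960) states that increasing functions of independent variables are nonnegatively correlated. So, given $\ell_v$, the variables $(1-\xi_w)\mathbf 1\{S_w>s\}$ have nonpositive means. They are also independent over the children.

Symmetrize with independent signs, sort the children by $S_w$, and apply Doob's $L^2$ inequality to the signed partial sums. This gives

$$\mathbb E\sup_s\ \operatorname{avg}\,(1-\xi_w)\mathbf 1\{S_w>s\}\le4\sqrt{\mathbb E(1-\xi_w)^2/D}\le C/n .$$

Also $\mathbb E(1-I_w)\xi_w\le Cn^{-2}$ by (6.6). Thus $\mathbb E\eta_v\le C/n$.

Let $F(z)=e^z$ for $z\le1$ and $F(z)=ez$ for $z>1$. This function is increasing, and

$$1+z+\tfrac13\min\{z^2,|z|\}\le F(z)\le e^z .$$

We have

$$F(\lambda x_w)=\int_{-\infty}^3\mathbf 1\{S_w>s\}\,\lambda F'(\lambda(s-S_v))\,ds.$$

The measure here does not depend on $w$, and its mass is at most $F(4\lambda)\le11\lambda$. So (6.10) implies $\operatorname{avg}F(\lambda x_w)\le1+11\lambda\eta_v$, and therefore

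$$\tfrac13\operatorname{avg}\min\{\lambda x_w^2,|x_w|\}\le S_v-\operatorname{avg}S_w+11\eta_v .$$

On the event $\{a_v^*>2\}$ the same holds with an extra additive constant, since $|x_w|\le4$. Take expectations and sum along the random path. The terms in $S$ telescope to at most $4$, and the remaining terms total at most $CH/n\le C$. $\square$
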